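\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Two-grid convergence on every level for one-dimensional nonlocal
problems: a short proof for the fractional Laplacian and constant kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear finite elements for nonlocal diffusion on an interval produce dense
stiffness matrices. On uniform dyadic meshes these are
Toeplitz-plus-tridiagonal for the kernel $|x-y|^{-1-\alpha}$, $1<\alpha<2$,
and in general not diagonally dominant for the constant kernel. For linear
interpolation, Galerkin coarse matrices, exact coarse solves and suitably
damped Jacobi smoothing, Chen, Ekstr\"om and Serra-Capizzano
[arXiv:1808.09595] bounded the two-grid convergence factor by
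$\sqrt{1-2\eta/5}$ and $\sqrt{1-\eta/4}$, respectively, where $\eta$ is the
smoothing constant. They obtained the second bound on every level. We give a
short, self-contained proof of these theorems under the same hypotheses. One
reflection argument on a coarse element treats both kernels and all levels,
and no off-diagonal matrix entry has to be evaluated. For the fractional
kernel the proof gives the slightly smaller factor $\sqrt{1-7\eta/17}$, again
on every level.
\end{abstract}

\noindent\textbf{Key words.} two-grid method, nonlocal problems, fractional
Laplacian kernel, constant kernel, damped Jacobi iteration

\smallskip
\noindent\textbf{AMS subject classifications.} 65N55, 65F10, 26A33

\section{Introduction}
Nonlocal diffusion models describe interactions between points at a positive
distance, as in jump processes and peridynamics \cite{Andreu,Du}. Their finite
element matrices are often dense and ill-conditioned, which makes the
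multigrid method (MGM) a natural solver.

The analysis of MGM commonly starts from the two-grid method (TGM). Ruge and
St\"uben \cite{RS} reduced TGM convergence to a smoothing inequality and a weak
approximation inequality. For Toeplitz matrices, these have been verified
through the generating function or through diagonal dominance \cite{CCS,FS}.
The approach has been carried over to fractional and nonlocal equations
\cite{CD,PS} and to block-structured nonlocal systems \cite{CCaoS}. By a
different method, Faustmann, Hilbert, Mira\c{c}i and Praetorius \cite{FHMP}
proved uniform contraction of a V-cycle for the integral fractional Laplacian
on adaptive meshes. Their bilinear form and iteration differ from those below,
and their contraction factor is not given numerically.

Chen, Ekstr\"om and Serra-Capizzano \cite{CES} studied linear elements on a
uniform mesh of an interval $\Omega$, with the energy integrated over
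$\Omega\times\Omega$. They proved three convergence theorems: for TGM with the
fractional Laplacian kernel, $1<\alpha<2$ (Theorem 3.5); for TGM with the
constant kernel (Theorem 4.5); and for the full MGM with the constant kernel
(Theorem 4.8). The last is a bound for the two-grid operator on every level of
the Galerkin hierarchy, and we use the term \emph{full MGM} only in this
sense. Their proofs work with the matrix entries. In the fractional case the
entries are found in closed form, their signs are determined from binomial
series, and diagonal dominance is used to compare the matrix with the discrete
Laplacian. In the constant case the comparison rests on a separate
semidefiniteness lemma, and the coarse matrices are obtained from explicit
formulas for repeated Galerkin products.

Here we prove all three theorems from the bilinear form. On a coarse element,
a fine-grid function is an affine function plus a multiple of one hat
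function. Averaging it with its mirror image turns the affine part into a
constant and does not increase the local energy. The weak approximation
inequality thus reduces to a comparison of two energies of a single hat
function. Since every Galerkin matrix is a multiple of a stiffness matrix, the
coarse levels need no further work.

Several ingredients are classical. Lemma~\ref{lem:RS} is due to Ruge and
St\"uben \cite{RS}, and we include its proof. Bounding a two-level constant
element by element is standard for local operators \cite{AG,AMGe,Mandel}, and
the interpolant at the even nodes is also the comparison function in
\cite{CES,PS}. The signs in Lemma~\ref{lem:sign} are known from \cite{CES},
and from \cite{LSWY} for the form integrated over $\mathbb R^2$; both papers
derive them from closed formulas. The passage from these signs to an
eigenvalue bound is a familiar property of Stieltjes matrices \cite{Varga}.
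Our contribution is the use of the reflection with localized nonlocal
energies, together with the direct estimates in Lemmas~\ref{lem:sign} and
\ref{lem:hat}.

Section 2 fixes the discretization and the method. Section 3 contains the two
general lemmas and treats the fractional Laplacian kernel. Section 4 treats
the constant kernel, and Section 5 gives concluding remarks.

\section{Preliminaries: numerical scheme}

\subsection{Discretization}
Let $\Omega=(0,b)$. We consider
\[
 \int_\Omega [u(x)-u(y)]\,J(|x-y|)\,dy=f(x)\quad\text{in }\Omega,
 \qquad u=0\quad\text{outside }\Omega,
\]
with the fractional Laplacian kernel or the constant kernel:
\begin{align}
 J(r)&=C_\alpha r^{-1-\alpha},\qquad 1<\alpha<2,\quad C_\alpha>0,
 \label{frac}\\
 J(r)&=1. \label{const}
\end{align}
For an interval $G\subseteq\Omega$ and Lipschitz functions $u,v$, put
\[
 a_G(u,v)=\iint_{x,y\in G,\ x<y}[u(y)-u(x)]\,[v(y)-v(x)]\,J(y-x)\,dx\,dy .
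\]
The bilinear form of the problem is $a=a_\Omega$.

Let $V_m$ be the space of continuous piecewise linear functions on the uniform
mesh with $2^m$ elements that vanish at $0$ and $b$; in particular
$V_0=\{0\}$. We identify a function in $V_m$ with its vector of interior nodal
values. The system matrix $A_q$, $q\ge1$, is the stiffness matrix of $a$ in
the hat basis of $V_q$. This is the matrix defined in \cite[(2.5)]{CES} and
evaluated in \cite[(2.8) and (2.11)]{CES}. It is symmetric positive definite,
because $a(u,u)=0$ only for constant $u$.

\subsection{Multigrid method}
The restriction, prolongation and coarse matrices are
\[
 (I_m^{m-1}u)_i=\tfrac14(u_{2i-1}+2u_{2i}+u_{2i+1}),\qquad
 I_{m-1}^m=2(I_m^{m-1})^{\mathrm T},\qquad
 A_{m-1}=I_m^{m-1}A_mI_{m-1}^m .
\]
With $D_m$ the diagonal of $A_m$, the damped Jacobi matrix and the coarse grid
correction are
\[
 K_m=I-\omega D_m^{-1}A_m,\qquad
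 T^m=I-I_{m-1}^mA_{m-1}^{-1}I_m^{m-1}A_m ,
\]
where $T^1=I$. We write $\|u\|_B^2=(Bu,u)$ for positive definite $B$, and use
the same symbol for the induced operator norm. As in \cite{CES}, the
parameters satisfy
\begin{equation}\label{par}
 \eta_0\ge\lambda_{\max}(D_m^{-1}A_m),\qquad 0<\omega<2/\eta_0,\qquad
 0<\eta\le\omega(2-\omega\eta_0).
\end{equation}
The quantity to be bounded is $\|K_mT^m\|_{A_m}$, and the smoothing inequality
is
\begin{equation}\label{smooth}
 \|K_mu\|_{A_m}^2\le\|u\|_{A_m}^2-\eta\|A_mu\|_{D_m^{-1}}^2
 \qquad\forall u\in V_m .
\end{equation}

The columns of $I_{m-1}^m$ have the stencil $(\frac12,1,\frac12)$, so this
matrix represents the inclusion $V_{m-1}\subset V_m$. Hence $T^m$ is the
$a$-orthogonal projection of $V_m$ onto the complement of $V_{m-1}$, and $A_m$
is $2^{m-q}$ times the stiffness matrix of $V_m$. A positive factor in $A_m$
has no effect on $K_m$, \eqref{par}, \eqref{smooth} or the operator norm.
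\emph{We may therefore take $A_m$ to be the stiffness matrix of $V_m$.}

In the proofs we fix a level $1\le m\le q$ and write $A,D,K,T$ for
$A_m,D_m,K_m,T^m$. Let $h=2^{-m}b$ and $x_i=ih$. For $1\le i<2^m$, let
$\phi_i$ be the hat function at $x_i$, let $\Omega_i=(x_{i-1},x_{i+1})$, and
put $a_{ij}=a(\phi_i,\phi_j)$. The intervals $\Omega_i$ with $i$ odd are the
elements of the next coarser mesh.

\section{Convergence of TGM and full MGM for the fractional Laplacian kernel}
We begin with two lemmas that hold for either kernel.

\begin{lemma}[Ruge and St\"uben \cite{RS}]\label{lem:RS}
Condition \eqref{par} implies \eqref{smooth}. If, in addition, for some
$\kappa>0$,
\begin{equation}\label{wap}
 \min_{w\in V_{m-1}}\|u-w\|_D^2\le\kappa\|u\|_A^2\qquad\forall u\in V_m,
\end{equation}
then $\|KT\|_A\le\sqrt{1-\eta/\kappa}$.
\end{lemma}

\begin{proof}
Put $z=D^{-1}Au$, so that $\|z\|_D=\|Au\|_{D^{-1}}$. Then \eqref{smooth}
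follows from
\[
 \|Ku\|_A^2=\|u\|_A^2-2\omega\|z\|_D^2+\omega^2\|z\|_A^2
 \le\|u\|_A^2-\omega(2-\omega\eta_0)\|z\|_D^2 .
\]
Let $e=Tu$, and let $w$ attain the minimum in \eqref{wap} for $e$. Since
$(Ae,w)=0$,
\[
 \|e\|_A^2=(Ae,e-w)\le\sqrt\kappa\,\|Ae\|_{D^{-1}}\|e\|_A .
\]
With \eqref{smooth} this gives $\|Ke\|_A^2\le(1-\eta/\kappa)\|e\|_A^2$. The
factor is nonnegative because $T\ne0$, and $\|e\|_A\le\|u\|_A$.
\end{proof}

\begin{lemma}\label{lem:refl}
For each odd $i$, let $|\cdot|_i$ be a seminorm on the Lipschitz functions on
$\Omega_i$ that vanishes on constants and is invariant under the reflection
$x\mapsto2x_i-x$. Suppose that
\[
 \sum_{i\ \mathrm{odd}}|u|_i^2\le a(u,u)\quad(u\in V_m),
 \qquad a_{ii}\le\kappa\,|\phi_i|_i^2\quad(i\text{ odd}).
\]
Then \eqref{wap} holds.
\end{lemma}

\begin{proof}
Let $w\in V_{m-1}$ agree with $u$ at the even nodes, so that
$u-w=\sum_{i\ \mathrm{odd}}d_i\phi_i$. For odd $i$, the function $w$ is affine
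on $\Omega_i$ and $\phi_i$ is symmetric about $x_i$. Therefore
\[
 \tfrac12\,[u(x)+u(2x_i-x)]=w(x_i)+d_i\phi_i(x),\qquad x\in\Omega_i .
\]
The triangle inequality gives $|d_i|\,|\phi_i|_i\le|u|_i$, and so
\[
 \|u-w\|_D^2=\sum_{i\ \mathrm{odd}}a_{ii}d_i^2
 \le\kappa\sum_{i\ \mathrm{odd}}|u|_i^2\le\kappa\,a(u,u).\qedhere
\]
\end{proof}

Now let $J$ be the kernel \eqref{frac}. Rescaling $x$ by $h$ extracts the same
factor $C_\alpha h^{1-\alpha}$ from every form $a_G$. In the next two proofs
we thus assume $C_\alpha=h=1$. We also translate $x_i$ to $0$, so that
$\phi_i$ becomes $\phi(x)=\max\{1-|x|,0\}$.

\begin{lemma}\label{lem:sign}
For the kernel \eqref{frac}, $a_{ij}\le0$ whenever $i\ne j$, and
$\lambda_{\max}(D^{-1}A)<2$.
\end{lemma}

\begin{proof}
For $x<y$ put $F=[\phi_i(y)-\phi_i(x)][\phi_j(y)-\phi_j(x)]$. If $|i-j|\ge2$,
then $\phi_i\phi_j\equiv0$, so $F\le0$ and $a_{ij}\le0$.

Let $j=i+1$. In the triangle $0<x<y<1$ we have $F=-(y-x)^2$. This triangle
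contributes $-M$ to $a_{ij}$, where
\[
 M=\int_0^1(1-t)\,t^{1-\alpha}\,dt>0 .
\]
The function $F$ is positive only if both hats are larger at $y$ than at $x$,
or both are smaller. In the first case both hats are positive at $y$, so
$0<y<1$ and $F\le y(1-y)$. Moreover, $\phi(x)<\phi(y)$ forces $x<-y$. These
pairs contribute at most
\[
 \int_0^1y(1-y)\int_{-\infty}^{-y}(y-x)^{-1-\alpha}\,dx\,dy
 =\frac{2^{-\alpha}}{\alpha}\,M .
\]
The second case is the image of the first under $(x,y)\mapsto(1-y,1-x)$ and
obeys the same bound. As $\alpha>1$, we get
$a_{i,i+1}\le(2^{1-\alpha}/\alpha-1)M<0$.

Finally, let $u\ne0$ and let $v$ be the vector with $v_i=|u_i|$. By the signs
just found,
\[
 ((2D-A)u,u)=\sum_ia_{ii}u_i^2-\sum_{i\ne j}a_{ij}u_iu_j\ge(Av,v)>0 .
 \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hat}
For the kernel \eqref{frac},
$a_{ii}\le\frac{17}{7}\,a_{\Omega_i}(\phi_i,\phi_i)$ for every $i$.
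\end{lemma}

\begin{proof}
For $0<r<1$, the difference $\phi(x+r)-\phi(x)$ equals $r$ on $(-1,-r)$,
$-(2x+r)$ on $(-r,0)$, and $-r$ on $(0,1-r)$. Hence
\[
 \int_{-1}^{1-r}[\phi(x+r)-\phi(x)]^2\,dx=2r^2(1-r)+\frac{r^3}{3}.
\]
Keeping only the pairs at distance $r<1$, where $r^{-1-\alpha}\ge r^{-2}$, we
find
\[
 a_{\Omega_i}(\phi_i,\phi_i)\ge\int_0^1\Big(2(1-r)+\frac r3\Big)dr=\frac76 .
\]
The rest of $a_{ii}$ comes from pairs with exactly one point in
$\Omega_i=(-1,1)$. Let the other point range over all of
$\mathbb R\setminus\Omega_i$. By symmetry,
\begin{align*}
 a_{ii}-a_{\Omega_i}(\phi_i,\phi_i)
 &\le\frac2\alpha\int_{-1}^1\frac{\phi(x)^2}{(1+x)^{\alpha}}\,dx
 \le\frac2\alpha\Big(\int_{-1}^0(1+x)^{2-\alpha}dx+\int_0^1(1-x)^2dx\Big)\\
 &=\frac{2}{\alpha(3-\alpha)}+\frac{2}{3\alpha}\le\frac53 ,
\end{align*}
since $\alpha(3-\alpha)\ge2$ on $[1,2]$. The ratio of the two energies is
therefore at most $1+\frac53\cdot\frac67=\frac{17}{7}$.
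\end{proof}

\begin{theorem}\label{thm:frac}
Let $J$ be the kernel \eqref{frac} with $1<\alpha<2$, and let $1\le m\le q$.
Then $\lambda_{\max}(D_m^{-1}A_m)<2$, so \eqref{par} admits a value
$\eta_0<2$. For all parameters satisfying \eqref{par}, the inequality
\eqref{smooth} holds and
\[
 \|K_mT^m\|_{A_m}\le\sqrt{1-7\eta/17}<\sqrt{1-2\eta/5}<1 .
\]
\end{theorem}

\begin{proof}
The eigenvalue bound is Lemma~\ref{lem:sign}. The seminorms
$|u|_i=a_{\Omega_i}(u,u)^{1/2}$ vanish on constants and are reflection
invariant. The squares $\Omega_i\times\Omega_i$ with $i$ odd are disjoint
subsets of $\Omega\times\Omega$, so
$\sum_{i\ \mathrm{odd}}|u|_i^2\le a(u,u)$. Lemmas~\ref{lem:refl} and
\ref{lem:hat} give \eqref{wap} with $\kappa=17/7<5/2$, and
Lemma~\ref{lem:RS} applies.
\end{proof}

The case $m=q$ contains \cite[Theorem 3.5]{CES}.

\section{Convergence of TGM and full MGM for the constant kernel}
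For the kernel \eqref{const}, expanding the square gives
\begin{equation}\label{var}
 a(u,u)=b\int_\Omega u^2-\Big(\int_\Omega u\Big)^2
 =b\,\min_{c\in\mathbb R}\int_\Omega(u-c)^2 .
\end{equation}
Since $\int\phi_i=h$ and $\int\phi_i^2=2h/3$, we have
$a_{ii}=\frac23bh-h^2$.

\begin{lemma}\label{lem:eig}
For the kernel \eqref{const}, $\lambda_{\max}(D^{-1}A)\le12/5$.
\end{lemma}

\begin{proof}
If $m=1$, then $A=D$. Otherwise $h\le b/4$, so $a_{ii}\ge\frac5{12}bh$. As
$\phi_i\ge0$ and $\sum_i\phi_i\le1$, the Cauchy--Schwarz inequality gives
$u^2\le\sum_iu_i^2\phi_i$ for $u\in V_m$. Thus
\[
 a(u,u)\le b\int_\Omega u^2\le bh\sum_iu_i^2\le\frac{12}{5}\|u\|_D^2 .
 \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:four}
For the kernel \eqref{const}, \eqref{wap} holds with $\kappa=4$.
\end{lemma}

\begin{proof}
Put $|u|_i^2=b\min_c\int_{\Omega_i}(u-c)^2$. This defines a reflection
invariant seminorm that vanishes on constants. Using the minimizing constant
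of \eqref{var} on each $\Omega_i$ shows that
$\sum_{i\ \mathrm{odd}}|u|_i^2\le a(u,u)$. The mean of $\phi_i$ on $\Omega_i$
is $1/2$, so
\[
 |\phi_i|_i^2=b\Big(\frac{2h}{3}-\frac h2\Big)=\frac{bh}{6}>\frac{a_{ii}}{4}.
\]
Now apply Lemma~\ref{lem:refl}.
\end{proof}

\begin{theorem}\label{thm:const}
Let $J=1$ and $1\le m\le q$. Then $\lambda_{\max}(D_m^{-1}A_m)\le12/5$, so
\eqref{par} admits a value $\eta_0<3$. For all parameters satisfying
\eqref{par}, the inequality \eqref{smooth} holds and
\[
 \|K_mT^m\|_{A_m}\le\sqrt{1-\eta/4}<1 .
\]
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:RS}, \ref{lem:eig} and \ref{lem:four}.
\end{proof}

The case $m=q$ is \cite[Theorem 4.5]{CES}, and the statement for all $m$ is
\cite[Theorem 4.8]{CES}.

\section{Conclusions}
On uniform dyadic meshes of an interval, the three convergence theorems of
\cite{CES} follow from one reflection and a few integrals of hat functions.
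The parameters can be chosen independently of the mesh and the level. For the
fractional kernel, $\eta_0=2$ and $\omega=\eta=1/2$ give the bound
$\sqrt{27/34}$ for every $1<\alpha<2$. For the constant kernel, $\eta_0=12/5$
and $\omega=\eta=5/12$ give $\sqrt{43/48}$.

The multilevel analysis of the fractional kernel was left for future work in
\cite{CES}. Theorem~\ref{thm:frac} supplies the counterpart of their
level-by-level result. Like the theorems of \cite{CES}, ours assume an exact
solve on level $m-1$, and they do not assert a level-independent bound for the
recursive V-cycle.

\end{document}
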